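\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\In}{\mathrm{In}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\begin{abstract}
In this paper we determine the topologies on which control design from a network of symbolic models is scalable. We consider networks of $N$ discrete--time nonlinear control systems with disturbances, on graphs of bounded degree, which are Lipschitz and incrementally stable uniformly in $N$. Each subsystem has its own specification, given by a parity automaton with a bounded number of priorities. The design must return a controller and a certified number of specifications that it enforces with precision $\varepsilon$, which is at least the centralized optimum minus $\delta N$. We prove that this can be done for all $\varepsilon,\delta>0$, in time linear in $N$ and polynomial in the size of the local symbolic models and automata, if and only if the class of graphs is hyperfinite. The same condition characterizes the existence of such controllers in which each input depends on boundedly many subsystems. The lower bounds hold for safety specifications and, at fine enough precision, for arbitrarily weak coupling. They use no complexity--theoretic assumption. Without disturbances the characterization is the same, but the time lower bound assumes the Exponential Time Hypothesis.
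\end{abstract}

\title[Symbolic Control of Networks and Hyperfinite Graphs]{Near--Optimal Symbolic Control of Incrementally Stable Networks of Bounded Degree is Scalable Exactly on Hyperfinite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite one, on which controllers for logic specifications can be computed \cite{PGT}. Its size is exponential in the dimension of the system, and this has motivated constructions that treat one subsystem at a time. After the work of Tazaki and Imura on linear systems \cite{TI}, Pola, Pepe and Di Benedetto \cite{PPD} showed that a network of incrementally stable nonlinear systems satisfying small gain conditions is approximately bisimilar to a network of symbolic models with the same topology. Later results include other small gain constructions \cite{SZ}, continuous--time networks \cite{MSSM} and infinite networks \cite{LNZ}.

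These models are built for control design, and it is suggested in \cite{PPD} that on--the--fly algorithms can carry out the design without composing them. Whether this removes the exponential cost is not settled by the available methods. Assume--guarantee designs \cite{MSSM,MGW,LNZ} scale well, but may fail when a controller exists. The decentralized design of \cite{PPD2} is as powerful as the centralized one, but it concerns networks without disturbances and works on an automaton for the global specification, which is in general exponentially large for $N$ local specifications. The incremental design of \cite{Pola} may have to explore the whole network.

In this paper we show that the answer is decided by one property of the interconnection graph $\G$. Let $\kappa(\G,\delta)$ be the smallest $k$ such that deleting at most $\delta N$ of the $N$ vertices leaves connected components with at most $k$ vertices. A class of graphs is \emph{hyperfinite} if $\kappa(\cdot,\delta)$ is bounded on it for every $\delta>0$ \cite{Elek}. We consider networks of bounded degree, with subsystems of dimension at most $n$, which are Lipschitz and incrementally stable uniformly in $N$. We ask for a controller, and for a certified number of local specifications that it enforces with precision $\varepsilon$ against all disturbances. This number may fall short of the centralized optimum by at most $\delta N$. Our results are as follows.

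Firstly, for safety specifications, and given the vertices to be deleted, the problem is solved in time $N2^{O(n\kappa(\G,\delta'))}$, where $\delta'$ is a constant multiple of $\delta$. A similar bound holds for $\omega$--regular specifications. Secondly, on \emph{every} graph with $\kappa(\G,\delta)$ above a constant, every algorithm needs time $2^{\Omega(n\kappa(\G,\delta))}$ for large $n$ and small $\varepsilon$. This holds for networks that satisfy the small gain conditions of \cite{PPD} with arbitrarily small gains, it covers on--the--fly algorithms, and it is unconditional. (Without disturbances we need the Exponential Time Hypothesis, ETH.) The dimension that governs the cost of design is therefore $n\kappa$, which can lie anywhere between $n$ and $nN$. Thirdly, the same quantity gives the number of subsystems that a local controller must measure. It follows that design is scalable exactly on hyperfinite classes (Theorem \ref{main}). These include trees, grids and planar graphs of bounded degree, and exclude expanders. The loss $\delta N$ cannot be dispensed with, since $\kappa(\G,0)=N$ for connected graphs.

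The closest earlier results lie outside symbolic control. Deleting a small separator and solving the pieces is the method of Lipton and Tarjan \cite{LT}. Romero, Wrochna and \v{Z}ivn\'y \cite{RWZ} give general sufficient conditions, related to hyperfiniteness, for approximation schemes for static constraint satisfaction, and leave the converse open. Spatial decay of influence is used to obtain near--optimal local controllers for discounted and quadratic costs in \cite{QWL,ZM}. Hutchcroft, Rospuskova and Tamuz \cite{HRT} prove that symmetric local coordination in a static game is efficient exactly on hyperfinite graphs, a result that does not concern running time. Modular supervisory control is known to be PSPACE--hard when the interconnection is part of the input \cite{RL}, and unconditional lower bounds for pebble games go back to \cite{AIK}. Our lower bound uses the game by which Chandra, Kozen and Stockmeyer \cite{CKS} check a long computation in small space, and local verification on a tree in the manner of \cite{KKP}. The new difficulty is that the graph is prescribed and that the controller may give up any $\delta N$ subsystems, which breaks a simulation placed at fixed vertices. We overcome it by letting the disturbance rebuild the simulation, again and again, among the subsystems that have not yet failed.

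\section{Networks of Control Systems}

Let $\G=(\mathcal{V},\mathcal{E})$ be a directed graph without loops, with $\mathcal{V}=[1;N]$, and let $\In(i)=\{j:(j,i)\in\mathcal{E}\}$. Adjacency and connectedness always ignore the direction of the edges. Throughout, every vertex has at most $\Delta$ adjacent vertices, where $\Delta\geq2$ is fixed. A network on $\G$ is given by
\begin{equation}\label{net}
\Sigma_i:\left\{
\begin{array}{l}
x_i(t+1)=f_i(x_i(t),x_{\In(i)}(t),u_i(t),d_i(t)),\\
x_i(t)\in\mathcal{X}_i,\ u_i(t)\in\mathcal{U}_i,\ d_i(t)\in\mathcal{D}_i,\ t\in\mathbb{N}_0,
\end{array}\right.
\end{equation}
where $u_i$ is the control input and $d_i$ the disturbance. The sets $\mathcal{X}_i,\mathcal{U}_i,\mathcal{D}_i$ are unit cubes of dimension at most $n$, and $f_i$ takes values in $\mathcal{X}_i$. We also write $f_i(x,u_i,d_i)$. The network is \emph{disturbance--free} if every $\mathcal{D}_i$ is a point. All norms are infinity norms. The Appendix collects notation and the standard facts that we use.

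We make the following assumptions, in which $L\geq1$ and the sequence $\beta(t)\to0$ do not depend on $N$ or $n$:

\smallskip\noindent
(A1) Each $f_i$ is Lipschitz with constant $L$, jointly in its arguments.

\noindent
(A2) Any two trajectories with the same control inputs and disturbances satisfy $\Vert x(t)-x'(t)\Vert\leq\beta(t)$ for all $t$.
\smallskip

Assumption (A2) follows from a uniform small gain condition. Indeed, suppose that $\Vert f_i(x,u_i,d_i)-f_i(x',u_i,d_i)\Vert\leq\sum_j\gamma_{ij}\Vert x_j-x'_j\Vert$, and that $\sum_j\gamma_{ij}\zeta_j\leq\lambda\zeta_i$ for some $\lambda<1$ and weights $\zeta_i\in[1,K]$. Then (A2) holds with $\beta(t)=K\lambda^t$.

For the lower bounds a much smaller class is enough. Given $\gamma\in(0,1)$, a network is \emph{$\gamma$--contractive} if (A1) holds with $L=1$ and
\[
\Vert f_i(x,u_i,d_i)-f_i(x',u_i,d_i)\Vert\leq\gamma\Vert x-x'\Vert\quad\text{for all }i,x,x',u_i,d_i.
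\]
Such a network satisfies (A2) with $\beta(t)=\gamma^t$. If $\gamma<1/(\Delta+1)$, it also satisfies the Lyapunov and small gain conditions of \cite{PPD} with $V_i=\Vert x_i-x'_i\Vert$, disturbances being counted as inputs.

The \emph{specification} of $\Sigma_i$ consists of a map $o_i:\mathcal{X}_i\to\Lambda_i$ and a deterministic parity automaton $\mathcal{A}_i$ over the alphabet $\Lambda_i$, with at most $s$ letters, $s$ states and $p$ priorities. A trajectory satisfies it \emph{with precision} $\varepsilon\geq0$ if there are points $x'_i(t)\in\mathcal{X}_i$, with $\Vert x_i(t)-x'_i(t)\Vert\leq\varepsilon$ for all $t$, such that $\mathcal{A}_i$ accepts $o_i(x'_i(0))\,o_i(x'_i(1))\cdots$. A \emph{safety} specification asks $x_i(t)$ to stay in a given set.

A \emph{controller} $C$ is any map from finite state histories $x(0),\dots,x(t)$ to inputs $u(t)$. It is \emph{$k$--local} if for each $i$ there is a set $I_i$ of at most $k$ vertices, anywhere in the graph, such that $u_i(t)$ depends only on the history of $x_{I_i}$. Let $\Val_\varepsilon(C,x_0)$ be the minimum, over all disturbance sequences, of the number of specifications satisfied with precision $\varepsilon$ from the initial state $x_0$. Let $\Opt(x_0)=\max_C\Val_0(C,x_0)$.

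\begin{definition}\label{problem}
Let $\varepsilon>0$ and $\delta\in[0,1)$. A controller $C$ is \emph{$(\varepsilon,\delta)$--optimal} if $\Val_\varepsilon(C,x_0)\geq\Opt(x_0)-\delta N$ for all $x_0$. An \emph{$(\varepsilon,\delta)$--certificate} at $x_0$ is an integer $J$ such that
\begin{equation}\label{cert}
\Opt(x_0)-\delta N\leq J\leq\Val_\varepsilon(C,x_0)
\end{equation}
for some controller $C$. The \emph{design problem} is to compute a finite--state $(\varepsilon,\delta)$--optimal controller $C$ and, for a given $x_0$, an integer $J$ satisfying (\ref{cert}) with this $C$.
\end{definition}

For a positive integer $1/\eta$, the \emph{symbolic model} of $\Sigma_i$ is the table of $f_i^\eta=[f_i]_\eta$ on the grid of mesh $\eta$, as in \cite{PPD}. We add to it the table of the sets $\Lambda_i(y)=\{o_i(x):x\in\mathcal{X}_i,\ \Vert x-y\Vert\leq\varepsilon/2\}$ at grid points $y$. The model has at most $Q=(1+1/\eta)^n$ states. An \emph{algorithm} is a deterministic random access machine that receives $\G$, the dimensions and the automata. It may read $[x_0]_\eta$ and entries of the symbolic models, for values of $\eta$ of its choice, and it is charged only for the entries that it reads. Thus on--the--fly algorithms are included. The parameters $\varepsilon,\delta,\gamma$ are fixed rational numbers.

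\section{Results}

For $F\subseteq\mathcal{V}$, the \emph{blocks} of $F$ are the connected components of the graph obtained from $\G$ by deleting $F$. For $\delta\in[0,1)$ define
\[
\kappa(\G,\delta)=\min_{|F|\leq\delta N}\ \max\{|B|:B\text{ is a block of }F\}.
\]
A class $\mathfrak{G}$ is hyperfinite if $\sup_{\G\in\mathfrak{G}}\kappa(\G,\delta)<\infty$ for every $\delta\in(0,1)$. We proceed in three steps: \textit{(Step \#1)} Control design from a set $F$ with small blocks, in Section \ref{sub1}; \textit{(Step \#2)} Realization of games on $\G$ by contractive networks, in Section \ref{sub2}; \textit{(Step \#3)} Lower bounds on time and on information, in Section \ref{sub3}. The characterization is derived in Section \ref{sub4}.

\subsection{Control design on blocks}\label{sub1}

Given $\varepsilon>0$, choose an integer $T\geq1$ and then $\eta$ such that
\begin{equation}\label{param}
\beta(T)\leq\varepsilon/4,\qquad 16(L+2)L_T\,\eta\leq\varepsilon,
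\end{equation}
where $L_T=1+L+\dots+L^T$. Set $\theta=(2L+4)\eta$ and $\Delta_T=1+\Delta+\dots+\Delta^T$.

Given $F$, let $\Core$ be the set of vertices that cannot be reached from $F$ by a directed path of length between $0$ and $T$. Then $N-|\Core|\leq\Delta_T|F|$. A vertex $j$ of a block $B$ is \emph{inner} if $\In(j)\subseteq B$. A finite or infinite sequence $y(t)\in\mathcal{X}_B$ is an \emph{approximate run} of $B$ with inputs $(u_B,d_B)$ if
\[
\Vert y_j(t+1)-f_j(y(t),u_j(t),d_j(t))\Vert\leq\theta\quad\text{for all }t\text{ and all inner }j.
\]

\begin{lemma}\label{track}
Suppose that (A1), (A2) and (\ref{param}) hold. Let $y,y'$ be approximate runs of $B$ with the same inputs and with $\Vert y(0)-y'(0)\Vert\leq\theta$. Then $\Vert y_i(t)-y'_i(t)\Vert\leq\varepsilon/2$ for all $t$ and all $i\in B\cap\Core$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$, set $t_0=\max\{0,t-T\}$, and extend the inputs by zero outside $B$. Define two trajectories $z,z'$ of (\ref{net}) from time $t_0$ with these inputs. If $t\leq T$, take $z=z'$ with $z_B(0)=y(0)$. Otherwise take $z_B(t_0)=y(t_0)$ and $z'_B(t_0)=y'(t_0)$. In both cases $\Vert z(t)-z'(t)\Vert\leq\beta(T)$.

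Let $W_r$ be the set of vertices with a directed path of length at most $T-r$ to $i$. Since $i\in\Core$, we have $W_0\subseteq B$. If $j\in W_{r+1}$, then $\{j\}\cup\In(j)\subseteq W_r$, and in particular $j$ is inner. Hence the numbers $E_r=\max_{j\in W_r}\Vert y_j(t_0+r)-z_j(t_0+r)\Vert$ satisfy $E_0\leq\theta$ and $E_{r+1}\leq\theta+LE_r$ for $r<t-t_0$. This gives $\Vert y_i(t)-z_i(t)\Vert\leq\theta L_T$, and the same holds for $y'$ and $z'$. Finally, $\beta(T)+2\theta L_T\leq\varepsilon/2$ by (\ref{param}).
\end{proof}

With each block $B$ we associate a finite game. A position consists of a grid point $y\in\mathcal{X}_B$ and a state of $\mathcal{A}_i$ for each $i\in B\cap\Core$. In each round Player 0 chooses a grid input $u_B$ and letters $\lambda_i\in\Lambda_i(y_i)$ for $i\in B\cap\Core$. Then Player 1 chooses a grid disturbance $d_B$. Each automaton reads its letter, and $y_j$ is replaced by $f_j^\eta(y,u_j,d_j)$, where the states outside $B$ are set to zero. The payoff is the number of automata that accept. Let $J_B(y)$ be the largest payoff that Player 0 can guarantee from $y$ and the initial states of the automata.

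\begin{theorem}\label{upper}
Suppose that (A1), (A2) and (\ref{param}) hold, and let a set $F$ be given whose blocks have at most $k$ vertices. Then the tables $J_B$ and a $k$--local finite--state controller $C$ can be computed in time $N(Qs)^{O(k)}(kp)^{O(kp)}$, such that $J(x_0)=\sum_BJ_B([x_{0,B}]_\eta)$ satisfies
\begin{equation}\label{gap}
\Opt(x_0)-(N-|\Core|)\leq J(x_0)\leq\Val_\varepsilon(C,x_0)\quad\text{for all }x_0.
\end{equation}
For safety specifications the time is $NQ^{O(k)}$. The implied constants depend only on $\Delta$. If $\Opt(x_0)=N$, then $C$ enforces from $x_0$, with precision $\varepsilon$, the specification of every vertex in $\Core$.
\end{theorem}

\begin{proof}
We first solve the games. Subdivide each round so that, for each $i\in B\cap\Core$, it visits a position coloured by $i$ and by the current priority of $\mathcal{A}_i$. Give all other positions one further colour. The game has size $(Qs)^{O(k)}$, and for each $r\leq k$ the condition that the payoff is at least $r$ is a Muller condition on at most $kp+1$ colours. By Fact (F1), the tables $J_B$ and finite--memory optimal strategies of Player 0 are computed within the stated time. By the same fact, Player 1 can keep the payoff at most $J_B(y)$ from $y$. For safety specifications the condition says that at least $r$ automata never enter their rejecting sink. This is a safety game, which is solved in time linear in its size.

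We now define $C$. On $F$ it applies the input zero. On a block $B$ it measures $[x_B(t)]_\eta$, simulates a play from $y(0)=[x_B(0)]_\eta$ in which Player 0 follows an optimal strategy, and applies the input chosen by Player 0. After measuring $[x_B(t+1)]_\eta$, it takes as the move of Player 1 a grid point $\hat d_B(t)$ such that, for all inner $j$,
\[
\Vert[x_j(t+1)]_\eta-f_j^\eta([x_B(t)]_\eta,u_j(t),\hat d_j(t))\Vert\leq(L+2)\eta.
\]
Such a point exists, because $[d_B(t)]_\eta$ is one. This controller is $k$--local and finite--state, and its tables are computed within the stated time.

The last inequality and (A1) give $\Vert x_j(t+1)-f_j(x(t),u_j(t),\hat d_j(t))\Vert\leq(2L+4)\eta$ for inner $j$. Hence both $x_B$ and $y$ are approximate runs with inputs $(u_B,\hat d_B)$, and $\Vert x_i(t)-y_i(t)\Vert\leq\varepsilon/2$ on $B\cap\Core$ by Lemma \ref{track}. Each letter $\lambda_i(t)$ is the observation of a point within $\varepsilon/2$ of $y_i(t)$. Therefore every accepting automaton corresponds to a specification satisfied with precision $\varepsilon$. So at least $J(x_0)$ vertices of $\Core$ satisfy their specifications with precision $\varepsilon$, which proves the second inequality in (\ref{gap}).

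For the first inequality, consider any controller $C^*$. We construct a disturbance recursively. It is zero on $F$. On each block $B$ we simulate a play from $[x_{0,B}]_\eta$ in which Player 1 keeps the payoff at most $J_B([x_{0,B}]_\eta)$. At time $t$ we let Player 0 choose $[u_B(t)]_\eta$, where $u(t)$ is the input of $C^*$, and the letters $o_i(x_i(t))$. The reply of Player 1 is applied as $d_B(t)$. Up to time $t$, both $x_B$ and $y$ are approximate runs with inputs $([u_B]_\eta,d_B)$. Hence $o_i(x_i(t))\in\Lambda_i(y_i(t))$ by Lemma \ref{track}, and the move of Player 0 is legal. Under this disturbance at most $J(x_0)$ vertices of $\Core$ satisfy their specifications exactly. This proves (\ref{gap}). It also shows that $\Opt(x_0)=N$ implies $J(x_0)=|\Core|$, from which the last statement follows.
\end{proof}

A change to one subsystem that preserves (A1) and (A2) requires solving only one game again. It remains to find $F$. We use the greedy procedure of \cite{HKNO}, and include the argument.

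\begin{lemma}\label{greedy}
Let $\mathfrak{G}$ be hyperfinite and $\delta\in(0,1)$. There are an integer $k$ and an algorithm that, given $\G\in\mathfrak{G}$, finds in time $O(N)$ a set $F$ with $|F|\leq\delta N$ whose blocks have at most $k$ vertices.
\end{lemma}

\begin{proof}
Let $k=\sup_{\G\in\mathfrak{G}}\kappa(\G,\delta^2/(6\Delta))$. Start with $W=\mathcal{V}$ and $F=\varnothing$. For $S\subseteq W$ let $\partial S$ be the set of vertices of $W\setminus S$ adjacent to $S$. As long as there is a nonempty connected $S\subseteq W$ with $|S|\leq k$ and $|\partial S|\leq\delta|S|/2$, add $\partial S$ to $F$ and remove $S\cup\partial S$ from $W$. At the end add $W$ to $F$.

The blocks of $F$ are the selected sets $S$, and the loop adds at most $\delta N/2$ vertices to $F$. To bound the final $W$, take $F^*$ with $|F^*|\leq\delta^2N/(6\Delta)$ and blocks of size at most $k$. Every connected component $S$ of $W\setminus F^*$ has $\partial S\subseteq F^*$ and $|\partial S|>\delta|S|/2$. Summing over the components gives $\delta|W\setminus F^*|/2\leq\Delta|F^*|$. Hence $|W|\leq3\Delta|F^*|/\delta\leq\delta N/2$. There are $O(N)$ connected sets of size at most $k$, and each removal changes the eligibility of boundedly many of them. So the procedure takes time $O(N)$.
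\end{proof}

\subsection{Games realized by contractive networks}\label{sub2}

\begin{definition}
A \emph{local game} of width $w$ on $\G$ is played by Environment and Control. A \emph{view} $v_i$ of vertex $i$ is a list of words of $w$ bits: a copy of a symbol $e_i$, a private symbol $\chi_i$ and, for each $j$ adjacent to $i$, a sent message $\mu_{ij}$ and a received message $\mu_{ji}$. Each vertex has a \emph{test}, which is a nonempty set of pairs of views. We set $v_i(-1)=0$. In round $t\geq0$ Environment announces symbols $e_i(t)\in\{0,1\}^w$, with $e(0)$ prescribed. Then Control, knowing the whole history, chooses all the views $v_i(t)$. Vertex $i$ \emph{fails} in round $t$ unless:
\begin{itemize}
\item[(i)] the copy of $e_i$ in $v_i(t)$ equals $e_i(t)$;
\item[(ii)] for each $j\in\In(i)$, the views $v_i(t)$ and $v_j(t)$ agree on $\mu_{ij}$ and $\mu_{ji}$;
\item[(iii)] the pair $(v_i(t-1),v_i(t))$ passes the test of $i$.
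\end{itemize}
\end{definition}

Two adjacent vertices that do not fail agree on both messages between them, whatever the direction of the edge. When symbols encode finite objects, words that encode nothing are read as a default object.

Fix $\gamma\in(0,1)$. Let $\mathcal{K}_i$ be the set of tuples $(v_i,v_{\In(i)},v_i^-,\xi)$, consisting of binary views and a point $\xi\in[0,1]^w$, such that the copy of $e_i$ in $v_i$ is within $1/2$ of $\xi$, condition (ii) holds, and $(v_i^-,v_i)$ passes the test of $i$. This set is a union of $2^{O(w)}$ closed boxes. The \emph{realization} of the game is the network in which $u_i$ ranges over the cube whose corners are the views of $i$, $d_i\in[0,1]^w$, and $x_i=(x_i^1,\dots,x_i^6)$ evolves by
\begin{equation}\label{real}
\begin{array}{l}
(x_i^1)^+=u_i,\quad(x_i^2)^+=d_i,\quad(x_i^3)^+=\gamma x_i^1,\quad(x_i^4)^+=\gamma x_i^2,\quad(x_i^5)^+=1,\\[3pt]
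(x_i^6)^+=\gamma\min\{x_i^5,\ \dist((\gamma x_i^1,\gamma x^1_{\In(i)},x_i^3,x_i^4),\gamma\mathcal{K}_i)\}.
\end{array}
\end{equation}
The specification of $\Sigma_i$ is that $x_i^6(t)=0$ for all $t$. This network is $\gamma$--contractive and has $n\leq(4\Delta+8)w$. Let $x_0(e)$ be the state with $x^2=e$ and all other components zero. If Environment is restricted to $e(t)=0$ for $t\geq1$, we take $\mathcal{D}_i=\{0\}$, and the realization is disturbance--free.

\begin{proposition}\label{realize}
Let $\varepsilon<\gamma^2/2$ and consider a local game with $e(0)=e$.
\begin{itemize}
\item[(a)] If Control has a strategy under which no vertex ever fails, then $\Opt(x_0(e))=N$.
\item[(b)] Any controller, run from $x_0(e)$ with $d(t)=e(t+1)$, defines a strategy of Control by rounding $u_i(t)$ to a nearest view. Under this strategy, a vertex that fails in some round does not satisfy its specification with precision $\varepsilon$.
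\end{itemize}
\end{proposition}

\begin{proof}
Set $u(-1)=0$. By (\ref{real}) we have $x_i^6(0)=x_i^6(1)=0$ and, for $t\geq0$,
\begin{equation}\label{alarm}
x_i^6(t+2)=\gamma^2\,\dist\big((u_i(t),u_{\In(i)}(t),u_i(t-1),x_i^2(t)),\mathcal{K}_i\big).
\end{equation}
For (a), the controller rounds $x^2(t)$ to a nearest binary vector $e(t)$ and applies as $u(t)$ the views chosen by the strategy. The distance in (\ref{alarm}) is then zero.

For (b), note that $x^2(t)=e(t)$. If $\Sigma_i$ satisfies its specification with precision $\varepsilon$, the distance in (\ref{alarm}) is less than $1/2$ for all $t$. The views in a nearest point of $\mathcal{K}_i$ are then the rounded inputs, so (ii) and (iii) hold. The copy of $e_i$ is at distance less than $1$ from $e_i(t)$. Both are binary, so (i) holds as well.
\end{proof}

We use the definition of $\kappa$ through the following observation.

\begin{lemma}\label{hit}
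Let $1\leq k\leq\kappa(\G,\delta)$. A set that meets every connected set of $k$ vertices has more than $\delta N$ elements. Consequently, if after any history Environment can force a failure in any connected set of $k$ vertices, then it can force more than $\delta N$ vertices to fail.
\end{lemma}

\begin{proof}
A set with at most $\delta N$ elements has a block with at least $k$ vertices, and this block contains a connected set of exactly $k$ vertices. For the second statement, Environment treats the connected sets one after the other.
\end{proof}

We now give the main construction. Let $M$ be a deterministic one--tape Turing machine that starts in a nonhalting state, on cell $1$ of a blank tape, and never moves to the left of that cell.

\begin{proposition}\label{halting}
For every $\G$, $M$ and integer $b\geq1$ there is a local game of width $2b+O(\log|M|)$, with $e(0)=0$ and with tests computable in time polynomial in $b$ and $|M|$, such that:
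\begin{itemize}
\item[(a)] if $M$ never halts, Control has a strategy under which no vertex fails;
\item[(b)] if $M$ halts in fewer than $2^{bk-1}$ steps for some $k\in[1;\kappa(\G,\delta)]$, Environment can force more than $\delta N$ vertices to fail.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Theta(a,z)\in\Gamma$ be the content of cell $z\in\mathbb{Z}$ at time $a$, including the state of $M$ if the head is on that cell. A halting configuration is repeated forever. There is a function $g:\Gamma^3\to\Gamma$ with
\begin{equation}\label{tableau}
\Theta(a,z)=g(\Theta(a-1,z-1),\Theta(a-1,z),\Theta(a-1,z+1)),\qquad a\geq1.
\end{equation}
A \emph{claim} is a triple $(a,z,\sigma)\in\mathbb{N}_0\times\mathbb{N}_0\times\Gamma$, and it is true if $\sigma=\Theta(a,z)$. An \emph{axiom} is a true claim with $az=0$. Thus in an axiom $\sigma$ is the start symbol if $(a,z)=(0,1)$, and it is the blank otherwise.

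\emph{Symbols.} The symbol $e_i$ consists of:
\begin{itemize}
\item a parent $\pi_i$, which is an adjacent vertex or ``none'';
\item a set $\Ch_i$ of adjacent vertices, called children;
\item two words $A_i,Z_i$ of $b$ bits;
\item a letter $\sigma_i\in\Gamma$ and a triple $\rho_i=(\rho_i(-1),\rho_i(0),\rho_i(1))\in\Gamma^3$.
\end{itemize}
Adjacent vertices are named by their rank in a fixed order at $i$. The symbol $\chi_i$ consists of a bit $\alpha_i$ and a direction $h_i\in\{-1,0,1\}$. A superscript $-$ refers to the previous view.

A \emph{root} is a vertex without a parent. A root is \emph{proper} if every vertex reachable from it through the sets $\Ch$, itself included, is the parent of each of its children. Since parents are unique, these vertices then form a tree. Concatenating their words $A_j$ in preorder gives the binary expansion of an integer $a$, and their words $Z_j$ give an integer $z$. The claim of a proper root $i$ is $(a,z,\sigma_i)$.

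\emph{Messages.} Read a word over $\{0,1\}^4$ as the binary expansions of four integers $a^-,z^-,a,z$. Each of the conditions
\begin{equation}\label{regular}
a=a^--1,\qquad z=z^-+h\ \ (h=-1,0,1),\qquad a=0,\qquad z=0,\qquad z=1
\end{equation}
defines a regular language. By Fact (F2) there is a morphism $\varphi$ onto a fixed finite monoid such that the image of a word determines which of these conditions hold. Adjoin a new absorbing element $0$ to this monoid. Messages are elements of the enlarged monoid.

Call $i$ \emph{stable} if $\pi_i=\pi_i^-$ and $\Ch_i=\Ch_i^-$. Set $\psi_i=0$ if $i$ is not stable, and otherwise
\begin{equation}\label{psi}
\psi_i=\varphi(A_i^-,Z_i^-,A_i,Z_i)\prod_{j\in\Ch_i}\mu_{ji},
\end{equation}
with the children taken in their fixed order. Note that $\psi_i$ is a function of the two views of $i$.

\emph{Tests.} Every vertex checks that
\begin{itemize}
\item[(T1)] $\mu_{ij}=\psi_i$ if $j=\pi_i$, and $\mu_{ij}=0$ for every other adjacent $j$.
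\end{itemize}
A root also checks that
\begin{itemize}
\item[(T2)] $\alpha_i=1$ if $\sigma_i$ contains a halting state;
\item[(T3)] $\alpha_i=1$ if $\alpha_i^-=1$, $g(\rho_i^-)=\sigma_i^-$, $\sigma_i=\rho_i^-(h_i^-)$, $\psi_i\neq0$, and $\psi_i$ indicates that $a=a^--1$ and $z=z^-+h_i^-$;
\item[(T4)] $\alpha_i=0$ if $\psi_i\neq0$ and the pair $(\psi_i,\sigma_i)$ indicates that $(a,z,\sigma_i)$ is an axiom.
\end{itemize}
These conditions are well defined by the choice of (\ref{regular}). The bounds on the width and on the time to compute the tests are immediate.

\emph{Proof of (a).} Control copies the symbols $e_i$ correctly and uses the same messages at both ends of each edge. We first show that (T1) can be met whatever Environment announces. Call $j\to i$ a link if $\pi_j=i$ and $j\in\Ch_i$. Under (T1), a child $j$ of $i$ contributes $\psi_j$ to (\ref{psi}) if $j\to i$ is a link, and $0$ otherwise. Set $\psi_i=0$ on all directed cycles of links. The links between the remaining vertices are acyclic, so their values $\psi_i$ are defined by induction. The defining equation also holds on the cycles, because $0$ is absorbing.

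Suppose that $i$ is a root with $\psi_i\neq0$. Then $i$ is stable, and each child $j$ has $\pi_j=i$ and $\psi_j\neq0$. Repeating this argument, $i$ is proper and all vertices of its tree are stable. So $i$ was a proper root with the same tree in the previous round. By (\ref{psi}), $\psi_i$ is the image under $\varphi$ of the expansions of the previous and the current integers of that tree.

Control sets $\alpha_i=1$ only at roots at which (T2) or (T3) requires it. At a proper root whose claim is false, with $a\geq1$ and $g(\rho_i)=\sigma_i$, it chooses $h_i$ with $\rho_i(h_i)\neq\Theta(a-1,z+h_i)$. This is possible by (\ref{tableau}). Elsewhere $h_i$ is arbitrary.

We show by induction on the round that the claim of a proper root with $\alpha_i=1$ is false. In round $-1$ all bits $\alpha_i$ are zero. If (T2) applies, the claim is false because $M$ never halts. If (T3) applies, then $i$ was a proper root with $\alpha_i^-=1$, so its previous claim was false. Moreover $a^-\geq1$ and $g(\rho_i^-)=\sigma_i^-$, so the choice of $h_i^-$ makes the current claim false. Since axioms are true, (T4) holds as well, and no vertex fails.

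\emph{Proof of (b).} Suppose that $M$ halts at time $a_0<2^{bk-1}$ on cell $z_0$, so that $a_0\geq1$ and $1\leq z_0\leq a_0+1$. Consider any history and any connected set $S$ of $k$ vertices. Environment fixes a rooted spanning tree of $S$, with root $i$, and announces it in each of the following rounds. The symbols outside $S$ are arbitrary.

Its first claim is $(a_0,z_0,\Theta(a_0,z_0))$. With each claim $(a,z,\sigma)$ such that $az\neq0$ it announces $\rho_i(h)=\Theta(a-1,z+h)$ for $h=-1,0,1$. After Control has chosen $h_i$, its next claim is $(a-1,z+h_i,\rho_i(h_i))$. All these claims are true, and their integers fit in $bk$ bits because $z\leq2a_0+1<2^{bk}$. An axiom is reached after at least one and at most $a_0$ steps.

Suppose that no vertex of $S$ fails in these rounds. Then the views in $S$ contain the announced symbols, and they agree on the messages along the tree. Formula (\ref{psi}) uses no other messages. Hence, from the second of these rounds on, (T1) implies that $\psi_i$ is the image under $\varphi$ of the expansions of the previous and the current integers. Now (T2) gives $\alpha_i=1$ in the first round and (T3) gives $\alpha_i=1$ in all the later ones. This contradicts (T4) in the last round. So some vertex of $S$ fails, and Lemma \ref{hit} concludes the proof.
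\end{proof}

\subsection{Lower bounds}\label{sub3}

In this section we fix $\gamma\in(0,1)$, $\varepsilon\in(0,\gamma^2/2)$ and $\delta\in[0,1)$. An \emph{instance} on $\G$ is a $\gamma$--contractive network on $\G$ with safety specifications, together with an initial state. The time bounds apply already to the computation of the integer $J$ in Definition \ref{problem}.

\begin{theorem}\label{lower}
There is $c>0$, depending only on $\Delta$, with the following properties.
\begin{itemize}
\item[(a)] Let $\kappa(\G,\delta)\geq1/c$, and let $\mathsf{A}$ be an algorithm that computes $(\varepsilon,\delta)$--certificates for all instances on $\G$. For every sufficiently large $n$, $\mathsf{A}$ takes at least $2^{c\,n\,\kappa(\G,\delta)}$ steps on some instance of dimension at most $n$.
\item[(b)] Let $\G_m$ be graphs with $N_m\geq m$ vertices, and let $k_m\leq\kappa(\G_m,\delta)$ be positive integers with $k_m/\log N_m\to\infty$. Suppose that $(\G_m,k_m)$ is computable from $m$ in time polynomial in $N_m$. Let $\mathsf{A}$ be an algorithm that computes $(\varepsilon,\delta)$--certificates for all instances on these graphs. Then there is $n$, depending on $\mathsf{A}$ and on the sequence but not on $m$, such that for every sufficiently large $m$, $\mathsf{A}$ takes at least $2^{c\,k_m}$ steps on some instance on $\G_m$ of dimension at most $n$.
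\end{itemize}
\end{theorem}

\begin{proof}
We prove both statements by one diagonal argument. In case (a) set $\G_m=\G$, $N_m=N$, $k_m=\kappa(\G,\delta)$ and $b_m=m$. In case (b) set $b_m=1$. Let $\tau_m=2^{\lfloor b_mk_m/(2\nu)\rfloor}$, where the integer $\nu$ is fixed below.

Consider a word $\omega$ that encodes a one--tape machine $M'$ and an integer $m_0$ in binary. Let $M'_\omega$ be the machine that writes $\omega$ on the blank tape and then runs $M'$ on it. Let $I_m(\omega)$ be the realization, with initial state $0$, of the game of Proposition \ref{halting} for $\G_m$, $M'_\omega$ and $b_m$.

Define a one--tape machine $M$ as follows. On input $\omega$ it interleaves one process for each $m\geq m_0$, by running in stage $r$ the first $r$ steps of the processes with $m\leq r$. Process $m$ simulates $\mathsf{A}$ on $I_m(\omega)$ for at most $\tau_m$ steps. The machine halts as soon as one of the processes obtains an output $J\geq(1-\delta)N_m$.

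An entry of a symbolic model of $I_m(\omega)$ is obtained from (\ref{real}) by listing the boxes of $\mathcal{K}_i$. This takes time polynomial in $2^{b_m}$, in $|\omega|$ and in the length of the query. Together with Fact (F3), this shows that if process $m$ causes $M_\omega$ to halt, then it does so within
\begin{equation}\label{time}
KN_m^K\big(\tau_m\,2^{b_m}(m+|\omega|)\big)^{\nu}
\end{equation}
steps. Here $K$ does not depend on $m$ or $\omega$. The exponent $\nu$ comes from the simulation alone, whatever the time limit $\tau_m$, and depends only on $\Delta$. This fixes $\nu$.

In case (a) assume that $\kappa(\G,\delta)\geq4\nu$. In both cases, since $\tau_m^\nu\leq2^{b_mk_m/2}$, the number (\ref{time}) is less than $2^{b_mk_m-1}$ for all large $m$ and all $\omega$ with $|\omega|\leq m$. Choose $m_0$ so large that this holds for $m\geq m_0$, and that the word $\omega$ encoding $M$ itself and $m_0$ has length at most $m_0$.

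Suppose that $M_\omega$ halts, because of process $m$. By Propositions \ref{halting}(b) and \ref{realize}(b), every controller $C$ for $I_m(\omega)$ has $\Val_\varepsilon(C,0)<(1-\delta)N_m$. The output obtained by process $m$ is then not a certificate, a contradiction. Therefore $M_\omega$ never halts. By Propositions \ref{halting}(a) and \ref{realize}(a), every $I_m(\omega)$ has $\Opt(0)=N_m$, so $\mathsf{A}$ returns $J\geq(1-\delta)N_m$ on it. Since no process obtains this output, $\mathsf{A}$ takes more than $\tau_m$ steps on $I_m(\omega)$ for every $m\geq m_0$.

The dimension of $I_m(\omega)$ is at most $(8\Delta+16)b_m+K'$, where $K'$ does not depend on $m$. This proves (b) for $c\leq1/(4\nu)$. For (a), given a large $n$, take $m=\lfloor n/(8\Delta+17)\rfloor$. Both statements then hold with $c=1/(4\nu(8\Delta+17))$.
\end{proof}

The networks of \cite{PPD} have no disturbances. In that case the connected sets can be visited according to a fixed schedule, at the price of a complexity assumption.

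\begin{proposition}\label{eth}
Assume ETH. There is $c'>0$, depending only on $\Delta$ and on the constant in ETH, such that if $\kappa(\G,\delta)\geq1/c'$, then no algorithm computes $(\varepsilon,\delta)$--certificates for all disturbance--free instances on $\G$ in time $O(2^{c'n\,\kappa(\G,\delta)})$.
\end{proposition}

\begin{proof}
Let $k=\kappa(\G,\delta)$ and let $S_1,\dots,S_R$ be the connected sets of $k$ vertices. Given a 3--CNF formula with $\ell$ variables and no repeated clauses, split the variables into $k$ groups of size at most $b=\lceil\ell/k\rceil$. In each $S_r$ assign one group to each vertex.

Consider a local game with $e(t)=0$ for all $t$ and with $R$ phases, each having one round per clause. The symbol $\chi_i$ holds a clock, $b$ bits, and an index in $\{1,2,3\}$. The test forces the clock to increase by one in each round until the phases are over, and then to remain constant. When its clock is in phase $r$, a vertex of $S_r$ also checks three conditions:
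\begin{itemize}
\item its $b$ bits have not changed, unless this is the first round of the phase;
\item all messages that it exchanges with vertices of $S_r$ equal its index;
\item if the literal of the current clause selected by its index concerns its group, then its bits make this literal true.
\end{itemize}
If the formula is satisfiable, Control avoids all failures by using a satisfying assignment in each phase. Conversely, if no vertex of some $S_r$ ever fails, then these vertices have correct clocks and select a common literal in each round of phase $r$. So their bits satisfy the formula. Hence, for an unsatisfiable formula, more than $\delta N$ vertices fail by Lemma \ref{hit}.

By Proposition \ref{realize}, a certificate for the realization decides satisfiability. For fixed $\G$ the width is $b+O(\log\ell)$. An algorithm as in the statement would therefore decide satisfiability in time $2^{O(c'+1/k)\ell}$ for large $\ell$, including the computation of the entries that it reads. The implied constant depends only on $\Delta$. Since $1/k\leq c'$, this contradicts ETH when $c'$ is small.
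\end{proof}

The next bound holds for controllers with unlimited memory and computing power.

\begin{theorem}\label{info}
On every graph $\G$ there is a $\gamma$--contractive network with safety specifications, of dimension bounded in terms of $\Delta$, that has no $(\varepsilon,\delta)$--optimal $k$--local controller with $k<\kappa(\G,\delta)$. There is also a disturbance--free one with this property, of dimension depending on $N$.
\end{theorem}

\begin{proof}
Consider the local game, with $e(0)=0$, in which $e_i$ is either a bit or a pointer to an adjacent vertex, and $\chi_i$ is a bit. Vertex $i$ checks that all messages it sends equal $\chi_i$. It also checks that $\chi_i=e_i$ if $e_i$ is a bit, and that $\chi_i=\mu_{ji}$ if $e_i$ points to $j$. Control avoids all failures by following the pointers from $i$ until it finds a bit, and by setting $\chi_i=0$ if it never does. So $\Opt(0)=N$ in the realization.

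Let $C$ be $k$--local, and consider any history and any connected set $S$ with $|S|=\kappa(\G,\delta)>k$. Take $i\in S$ and $j\in S\setminus I_i$. In the next round $t$, Environment lets the pointers follow a path in $S$ from $i$ to $j$, and lets $e_j(t)$ be a bit. Up to time $t$ this bit affects only $x_j(t)$, so it does not affect $u_i(t)$. Environment can thus choose it different from $\chi_i(t)$, and then some vertex of the path fails. By Lemma \ref{hit} and Proposition \ref{realize}(b), $\Val_\varepsilon(C,0)<(1-\delta)N$.

For the disturbance--free case, let $e_i$ encode an integer in $[0;N^2]$ and let $\chi_i$ be a list of $N$ such integers. Vertex $i$ checks that all its messages, sent and received, equal $\chi_i$, and that entry $i$ of $\chi_i$ is $e_i$. Control avoids all failures by listing the announced symbols, so $\Opt(x_0(e))=N$ for every $e$.

Let $C$ be $k$--local and draw $e$ uniformly at random. If $j\notin I_i$, entry $j$ of $\chi_i(0)$ equals $e_j$ with probability $1/(N^2+1)$. Hence there is an $e$ for which this happens for no such pair $(i,j)$. Let $S$ be a connected set in which no vertex fails in round $0$, and let $i\in S$. All vertices of $S$ hold the same list, and this list is correct on $S$. So $S\subseteq I_i$ and $|S|\leq k<\kappa(\G,\delta)$. We conclude as before.
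\end{proof}

\subsection{Characterization of the scalable topologies}\label{sub4}

\begin{theorem}\label{main}
Let $\mathfrak{G}$ be a class of directed graphs in which every vertex has at most $\Delta$ adjacent vertices. Fix $\gamma\in(0,1)$ and $\varepsilon_0\in(0,\gamma^2/2)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\mathfrak{G}$ is hyperfinite.
\item[(ii)] For all $L$, $\beta$, $p$, $\varepsilon>0$ and $\delta\in(0,1)$ there are a constant $K$ and an algorithm that solves the design problem in time $KN(2^ns)^K$, with a $K$--local controller, for all networks on graphs of $\mathfrak{G}$ that satisfy (A1) and (A2) and whose specifications have at most $p$ priorities.
\item[(iii)] For every $\delta\in(0,1)$ there is $K$ such that, for each $\G\in\mathfrak{G}$, some algorithm computes $(\varepsilon_0,\delta)$--certificates for the $\gamma$--contractive networks with safety specifications on $\G$ in time $O(2^{Kn})$. The algorithm and the implied constant may depend on $\G$.
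\item[(iv)] For every $\delta\in(0,1)$ there is $k$ such that every $\gamma$--contractive network with safety specifications on a graph of $\mathfrak{G}$ has an $(\varepsilon_0,\delta)$--optimal $k$--local controller.
\end{itemize}
If only disturbance--free networks are considered, then (i), (ii) and (iv) remain equivalent, and under ETH they are equivalent to (iii).
\end{theorem}

\begin{proof}
Assume (i). Choose $T$ and $\eta$ by (\ref{param}), so that they depend only on $L$, $\beta$ and $\varepsilon$. Apply Lemma \ref{greedy} with $\delta/\Delta_T$ in place of $\delta$. The resulting set $F$ has blocks of bounded size, and $N-|\Core|\leq\delta N$. Since $Q=2^{O(n)}$, Theorem \ref{upper} gives (ii). Statements (iii) and (iv) follow from (ii) with $L=1$, $\beta(t)=\gamma^t$, $s=p=2$ and $\varepsilon=\varepsilon_0$.

If (i) fails, then $\kappa(\cdot,\delta)$ is unbounded on $\mathfrak{G}$ for some $\delta>0$. We may take $\delta$ rational, because $\kappa$ is nonincreasing in $\delta$. Theorem \ref{lower}(a) then contradicts (iii), and Theorem \ref{info} contradicts (iv). For disturbance--free networks we use Proposition \ref{eth} and the second part of Theorem \ref{info} instead.
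\end{proof}

The bounds also describe a single graph. Consider $\gamma$--contractive networks with safety specifications and disturbances on $\G$, and fix $\varepsilon\in(0,\gamma^2/2)$ and $\delta\in[0,1)$. Let $K^*(\G)$ be the infimum of the $K\geq0$ for which the design problem is solvable in time $O(2^{Kn})$. Let $k^*(\G)$ be the least $k$ for which $(\varepsilon,\delta)$--optimal $k$--local controllers always exist. Theorems \ref{upper}, \ref{lower} and \ref{info} give
\begin{equation}\label{sandwich}
\begin{array}{rcccl}
c\,\kappa(\G,\delta)-1&\leq&K^*(\G)&\leq&c_1\,\kappa(\G,\delta/\Delta_T),\\[2pt]
\kappa(\G,\delta)&\leq&k^*(\G)&\leq&\kappa(\G,\delta/\Delta_T),
\end{array}
\end{equation}
where $c_1$ and $\Delta_T$ depend only on $\Delta$, $\gamma$ and $\varepsilon$.

\section{An academic example}

Consider scalar subsystems with
\[
f_i(x,u_i,d_i)=0.05\,x_i+0.05\max_{j\in\In(i)}\sin x_j+0.6\,u_i+0.3\,d_i,
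\]
where the maximum over the empty set is zero. On any graph this network is $\gamma$--contractive with $\gamma=0.1$. For $\varepsilon=0.04$, conditions (\ref{param}) hold with $T=2$ and $\eta=1/3600$.

Take the cascade $1\to2\to\dots\to N$ with $N=3000$, and let $F$ consist of the multiples of $30$. There are $100$ blocks of $29$ vertices, and at most $300$ vertices lie outside $\Core$. Theorem \ref{upper} therefore gives a $(0.04,0.1)$--optimal controller for any local specifications. Each block has $3601^{29}<10^{104}$ grid states, whereas the composition of all the symbolic models has more than $10^{10000}$. The first number does not grow with $N$, but it is far too large for computation. The theorem is a statement about scaling, and practical use would require further reductions within the blocks.

We now compare topologies in the worst case, in the setting of (\ref{sandwich}).

\textit{Trees and grids.} For $0<\delta\leq1/2$ and graphs that are large in terms of $\delta$, $\kappa(\G,\delta)$ is of order $1/\delta$ on trees of bounded degree, and of order $\delta^{-q}$ on cubic grids of dimension $q$. The upper bounds come from cutting off subtrees and cubes. The lower bounds hold because a small set $S$ has at least one outgoing edge in a tree, and at least a constant times $|S|^{1-1/q}$ in a grid. By (\ref{sandwich}), both $K^*$ and $k^*$ have exactly these orders.

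\textit{Expanders.} Suppose that every set $S$ with $|S|\leq N/2$ has at least $h|S|$ edges to its complement, in the underlying undirected graph. If $|F|\leq\delta N$ and all blocks have at most $N/2$ vertices, counting the edges incident to $F$ gives $h(1-\delta)\leq\Delta\delta$. Hence $\kappa(\G,\delta)>N/2$ for $\delta<h/(h+\Delta)$. On an explicit family of expanders \cite{HLW}, Theorem \ref{lower}(b) shows that every algorithm needs time $2^{\Omega(N)}$ for subsystems of some fixed dimension.

\textit{Strongly connected components.} Subdivide each edge of an expander, and direct both halves towards the new vertex. The result is again an expander, so the previous bound applies. Yet it is acyclic of depth one, and the construction of \cite{PPD} needs no small gain condition on it. Conversely, a grid with edges in both directions is a single strongly connected component, and design on it takes time linear in $N$. So the decomposition that organizes the construction of symbolic models does not determine the cost of design.

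\textit{No loss allowed.} If $\delta=0$, then $\kappa(\G,0)=N$ on every connected graph, including the cascade. The optimal time is then $2^{\Theta(nN)}$ for large $N$ and $n$. Up to a constant factor in the exponent, no algorithm improves on composing the symbolic models.

\section{Conclusions}

We showed that, for uniformly Lipschitz and incrementally stable networks of bounded degree, certified near--optimal control design from local symbolic models is scalable exactly on hyperfinite classes of graphs. Three questions are left open. The first is whether the dimension in Theorem \ref{lower}(b) can be chosen independently of the algorithm. The second is the extension to graphs of unbounded degree. The third is whether the time lower bound survives when violations are averaged over time. Our proof uses that a single violation is enough to lose a safety specification.

\section{Appendix}

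\subsection{Notation}
We write $\mathbb{N}_0$ for the nonnegative integers and $[a;b]$ for the integers from $a$ to $b$. The symbol $|\cdot|$ denotes the cardinality of a set, the length of a word, or the length of the description of a machine. For a set $B$ of vertices, $x_B=(x_i)_{i\in B}$ and $\mathcal{X}_B=\prod_{i\in B}\mathcal{X}_i$. The distance from a point to a set, in the infinity norm, is denoted by $\dist$. The grid of mesh $\eta$ consists of the points of a unit cube whose coordinates are multiples of $\eta$. The point $[x]_\eta$ is obtained by rounding each coordinate of $x$ up to such a multiple, so that $\Vert x-[x]_\eta\Vert\leq\eta$.

\subsection{Automata, Games and Machines}
A deterministic parity automaton is a deterministic finite automaton in which each state has an integer priority. It accepts an infinite word if the largest priority visited infinitely often is even. In a game on a finite graph with coloured positions, a Muller condition is a winning condition that depends only on the set of colours visited infinitely often. We use the following facts.

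\smallskip\noindent
(F1) In a game with $v$ positions and a Muller condition on $r$ colours, one of the two players has a finite--memory winning strategy from each position \cite{BL,GH}. The winning positions and such strategies can be computed in time $(r^rv)^{O(1)}$ \cite{CJKLS}.

\smallskip\noindent
(F2) For finitely many regular languages over one alphabet, there is a morphism from words onto a finite monoid such that the image of a word determines its membership in each language. One can take the transition monoid of the product of their automata.

\smallskip\noindent
(F3) Our random access machines perform addition, subtraction, comparison and indirect addressing at unit cost. A one--tape Turing machine simulates $\tau$ steps of such a machine in time polynomial in $\tau$ and in the length of the input, and the degree of the polynomial does not depend on the program \cite{CR}.

\smallskip
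The Exponential Time Hypothesis \cite{IP} states that, for some $\varsigma>0$, satisfiability of 3--CNF formulas with $\ell$ variables cannot be decided in time $O(2^{\varsigma\ell})$. It is used only in Proposition \ref{eth} and in the last assertion of Theorem \ref{main}.

\end{document}
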